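# Incremental Medians: The Best Competitive Ratio Lies Between 2.1 and 6.75

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental solution of a metric $k$-median instance is a chain of facility sets $F_1\subseteq F_2\subseteq\dots\subseteq F_n$ with $|F_k|\le k$. It is $R$-competitive if, for all $k$ simultaneously, $F_k$ costs at most $R$ times as much as the best set of $k$ facilities. Chrobak and Hurand proved that ratio $2+4\sqrt2\approx7.657$ can always be achieved, and that some instances require ratio $2.01$. We narrow this gap from both sides. We show that every metric instance has a $6.75$-competitive chain, and we construct an instance in which every chain has ratio greater than $2.1$. Both results concern the existence of a single, deterministic chain, with no restriction on running time.

## 1 Introduction

In the *$k$-median problem* we have a finite set $\mathcal C$ of *customers* and a set $\mathcal F$ of $n$ *facilities* in a common metric space. We open $k$ facilities, each customer pays its distance to the nearest open one, and the total payment is to be minimized.

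Mettu and Plaxton [10] asked what happens when facilities must be opened one by one, without knowing the final value of $k$. A solution is then an *incremental sequence* $F_1\subseteq\dots\subseteq F_n$ with $|F_k|\le k$. It is *$R$-competitive* if every $F_k$ is within a factor $R$ of the optimum for $k$ facilities. They showed that a constant ratio is achievable, even in polynomial time, and that no ratio below $2$ is.

Lin, Nagarajan, Rajaraman and Williamson [9] and Chrobak, Kenyon, Noga and Young [4] used doubling to show that $8$-competitive sequences always exist. Randomized doubling gives ratio $2e$ in expectation for each fixed $k$, but does not provide one sequence with this ratio for all $k$. Chrobak and Hurand [3] lowered the upper bound to $2+4\sqrt2$ and raised the lower bound to $2.01$. To our knowledge, these are the best published bounds for general metrics. For the Euclidean version, Shenmaier [12] obtained $7.076$.

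**Our results.** We prove a lower bound of $2.1$ (Theorem 1) and an upper bound of $27/4=6.75$ (Theorem 5) for general metrics. As in [3], the question is one of existence. Our construction uses optimal $k$-medians, and we make no claim about polynomial time.

The lower bound in [3] involves three values of $k$. Ours involves a long series of values, each of which disqualifies one group of candidates for the first facility. Kozma [8] uses a similar elimination pattern for incremental $k$-center.

The upper bounds in [3, 4, 9] build the sequence backwards, projecting optimal solutions onto sets chosen earlier. The losses of successive projections add up. We keep this framework, but choose adaptively where to project. Where the optimum falls quickly with $k$, it suffices to interpolate between two projected sets. Where it falls slowly, we avoid a further projection by *extending* an optimal solution. The main tool is Lemma 2, which shows that an optimal solution on the convex envelope of the cost curve can be extended to nearly match any larger solution. Its proof uses swap arguments in the style of [1, 6]. The observation that most facilities of two good solutions can be paired up also appears in work on consistent clustering [2, 5].

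## 2 Preliminaries

We write $d(x,Y)=\min_{y\in Y}d(x,y)$ and $cost(F)=\sum_{c\in\mathcal C}d(c,F)$. The empty set has infinite cost. An optimal set of $k$ facilities is denoted by $F_k^*$, and its cost by $opt_k$. For a real number $a$, let $a^+=\max(a,0)$.

Following [3], let $\Gamma_Y(x)$ be a point of $Y$ nearest to $x$, with ties broken in a fixed way, and let $\Gamma_Y(X)=\{\Gamma_Y(x):x\in X\}$. This *projection* preserves inclusions and does not increase cardinality. For any points $c,x$, the triangle inequality gives

$$d(c,\Gamma_Y(x))\le d(c,x)+d(x,Y)\le d(c,Y)+2d(c,x).\tag{1}$$

Summing over customers yields the bound used in [4, 9]: for facility sets $H$ and $W$,

$$cost(\Gamma_H(W))\le cost(H)+2\,cost(W).\tag{2}$$

## 3 A Lower Bound of 2.1

Our instance consists of one special point $v$ and many generations of other points, of increasing weight and spread. Each generation is ruled out by its own value of $k$, so the first facility has to be $v$. Meanwhile, the optimal center drifts so far from $v$ that this choice fails too.

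**Theorem 1.** *There is an instance in which every incremental sequence has competitive ratio greater than $2.1$.*

*Proof.* We use *sites*, which are facilities carrying a rational weight of customers. Weights are removed at the end of the proof.

**The instance.** The parameters are triples $(q_i,\delta_i,n_i)$ for $i=1,\dots,L$, chosen later. They will satisfy

$$0<q_i\le \tfrac47,\qquad 0\le\delta_1\le\dots\le\delta_L\le\tfrac65,\qquad n_{i+1}\le\tfrac32n_i .$$

Generation $G_0$ is a single site $v$ of weight $M_0=3/2$. For $i\ge1$, generation $G_i$ has total weight $M_i=3^i$ and consists of $n_i$ sites of weight $w_i=M_i/n_i$ each. Thus $G_0\cup\dots\cup G_i$ has weight $\frac32M_i$, and $w_{i+1}\ge2w_i$.

Put $c_0=D_0=0$ and $c_1=1$. Let $c_i=c_{i-1}/q_i$ for $i\ge2$, and $D_i=\delta_ic_i$ for $i\ge1$. For $0\le j\le i$ define

$$r_{ij}=\max\{c_j,\;D_i-D_j-c_j\}.$$

Then $r_{i0}=D_i$, $r_{ii}=c_i$, and $r_{ij}$ is nondecreasing in $i$.

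For each $i\ge1$ there is a facility $z_i$, joined to every site of $G_j$, $j\le i$, by an edge of length $r_{ij}$. Distances are shortest-path distances. If $D_i=0$, we identify $z_i$ with $v$. We claim that

$$d(x,y)=c_i+r_{ij}\qquad\text{for distinct }x\in G_i,\ y\in G_j,\ j\le i.\tag{3}$$

To see this, add $z_i$ and $G_i$ to the graph in order of increasing $i$. Consider distinct older sites $x\in G_l$ and $y\in G_j$, where $j\le l<i$. We have $r_{il}+r_{ij}\ge c_l+r_{lj}=d(x,y)$, so $z_i$ creates no shortcut between them. Also $r_{ij}=\max\{c_j,D_i-d(v,y)\}$ and $c_j,c_l\le d(x,y)$, so $|r_{il}-r_{ij}|\le d(x,y)$. Hence $d(z_i,y)=r_{ij}$, and (3) follows for the new sites.

Let $k_i=1+\sum_{j>i}n_j$, and define

$$B_i=\sum_{j\le i}M_jr_{ij},\qquad g_i=\sum_{j\le i}M_j(c_j+D_j),\qquad \Lambda_i=w_{i+1}\bigl(c_{i+1}+\min\{D_{i+1},c_i\}\bigr).$$

We have $opt_{k_0}=0$. Opening $z_i$ and all sites of later generations shows that $opt_{k_i}\le B_i$ for $i\ge1$. The quantity $g_i$ is the cost of serving $G_0\cup\dots\cup G_i$ from $v$.

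**Sufficient conditions.** We show that the theorem follows from the inequalities

$$\tfrac32M_ic_i-2w_ic_i>1.1\,B_i\qquad(1\le i\le L),\tag{4}$$

$$g_i-M_i(D_i-c_i)^+-2w_ic_i+\Lambda_i>2.1\,B_i\qquad(1\le i<L),\tag{5}$$

$$g_L>2.1\,B_L.\tag{6}$$

Suppose that $\{F_k\}$ is $2.1$-competitive. We prove by induction on $i<L$ that

$$F_{k_i}\subseteq\{v\}\cup G_{i+1}\cup\dots\cup G_L .$$

For $i=0$, the set $F_{k_0}$ has cost $0$, so it consists exactly of the sites.

Now let $i\ge1$ and $F=F_{k_i}$. Since $F\subseteq F_{k_{i-1}}$, it is enough to exclude the possibility that $F$ contains $p\ge1$ sites of $G_i$. By (3), every site of a later generation that is missing from $F$ contributes at least $\Lambda_i$ to the cost. Note that $\Lambda_i\ge2w_ic_i$.

<u>Case 1</u>: $v\notin F$. At least $p-1$ later sites are missing. Every site of $G_j-F$, $j\le i$, is at distance at least $c_i+r_{ij}$ from $F$. Therefore

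$$cost(F)\ge B_i+\tfrac32M_ic_i-2pw_ic_i+(p-1)\Lambda_i,$$

which exceeds $2.1B_i$ by (4).

<u>Case 2</u>: $v\in F$. At least $p$ later sites are missing. For $j<i$ we have $D_j\le c_i$, so $v$ is a nearest open facility for the sites of $G_j$. The sites of $G_i-F$ are at distance $c_i+\min\{D_i,c_i\}$ from $F$. Therefore

$$cost(F)\ge g_i-M_i(D_i-c_i)^+-2pw_ic_i+p\Lambda_i,$$

which exceeds $2.1B_i$ by (5).

This completes the induction. It follows that $F_1$ consists of a site of $G_L$ or of $v$. Since $k_L=1$, these two options are excluded by (4) and (6), respectively.

**Choosing the parameters.** We let $(q_i,\delta_i)$ move slowly along a path, so that the instance is locally almost geometric. The limiting values of $B_i/(M_ic_i)$ and $g_i/(M_ic_i)$ will be

$$\varphi(q,\delta)=\sum_{l\ge0}3^{-l}\max\{q^l,\ \delta-(1+\delta)q^l\},\qquad \psi(q,\delta)=\frac{3(1+\delta)}{3-q}.$$

Writing $\nu=n_i$ and $\nu'=n_{i+1}$, the limiting forms of (4) and (5) are

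$$\frac32-\frac2\nu>1.1\,\varphi,\tag{7}$$

$$\psi-(\delta-1)^+-\frac2\nu+\frac{3(1+\min\{\delta,q\})}{q\nu'}>2.1\,\varphi.\tag{8}$$

The path is the polygonal line through the eight points below. In each row, $\nu$ is the generation size used up to and including that point, and $\nu'$ is the size used after it. Values are rounded to four decimals.

| $q$ | $\delta$ | $\nu$ | $\nu'$ | left side of (7) | $1.1\varphi$ | left side of (8) | $2.1\varphi$ |
|---|---|---|---|---|---|---|---|
| 1/4 | 0 | 8 | 8 | 1.2500 | 1.2000 | 2.3409 | 2.2909 |
| 1/4 | 1/3 | 8 | 12 | 1.2500 | 1.2417 | 2.4545 | 2.3705 |
| 1/4 | 2/3 | 12 | 12 | 1.3333 | 1.3000 | 2.9015 | 2.4818 |
| 1/3 | 2/3 | 12 | 14 | 1.3333 | 1.3190 | 2.5655 | 2.5181 |
| 1/3 | 5/6 | 14 | 18 | 1.3571 | 1.3470 | 2.5863 | 2.5715 |
| 1/3 | 1 | 18 | 20 | 1.3889 | 1.3750 | 2.7389 | 2.6250 |
| 4/7 | 1 | 20 | 26 | 1.4000 | 1.3943 | 2.6879 | 2.6618 |
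| 4/7 | 6/5 | 26 | 26 | 1.4231 | 1.4211 | 2.7580 | 2.7129 |

At the first point, $\varphi=12/11$. From the second point onwards, the path satisfies $(2+\delta)q^2\le\delta\le(2+\delta)q$, so that

$$\varphi=1+\frac q3+\frac\delta6-\frac{(1+\delta)q^2}{9-3q}.$$

We next check (7) and (8) along each segment, with both $\nu$ and $\nu'$ equal to the size used on that segment. At its endpoints they follow from the table, since raising $\nu$ or lowering $\nu'$ only helps.

- On a segment with fixed $q$, the function $\varphi$ is convex in $\delta$ and both left sides are concave. So the endpoints suffice.
- On the segment with $\delta=2/3$, we have $\varphi\le\frac{11}9-\frac5{396}<1.21$. The left side of (7) is $4/3$, and that of (8) is at least $\frac{20}{11}+\frac56>2.65$.
- On the segment with $\delta=1$, we have $\varphi=\frac76+\frac{q(1-q)}{3-q}\le\frac76+\frac7{68}<1.27$. The left side of (7) is $1.4$. By the Cauchy–Schwarz inequality, that of (8) is
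$$\frac6{3-q}+\frac{0.15}{q}+0.05\ge\frac{(\sqrt6+\sqrt{0.15})^2}3+0.05>2.73 .$$

By compactness, (7) and (8) hold along the path with a uniform positive margin. At the last point we also have $\psi=231/85>2.717>2.1\varphi$.

Let $T$ be large and $L=8T$. Use the triple $(1/4,0,8)$ for the first $T$ generations, and then traverse each of the seven segments in $T$ equal steps.

For $i\le T$ we have $B_i=g_i\le\frac{12}{11}M_ic_i$ and $\Lambda_i\ge\frac32M_ic_i$, which gives (4) and (5) directly.

For $i>T$ and each fixed $l$, both $c_{i-l}/c_i-q_i^l$ and $\delta_{i-l}-\delta_i$ tend to $0$ as $T\to\infty$, uniformly in $i$. Generation $i-l$ contributes $O(3^{-l})$ to $B_i/(M_ic_i)$ and to $g_i/(M_ic_i)$. Hence these quantities differ from $\varphi(q_i,\delta_i)$ and $\psi(q_i,\delta_i)$ by $o(1)$, uniformly in $i$. Likewise, $\Lambda_i/(M_ic_i)$ differs by $o(1)$ from the last term on the left of (8). So (4)–(6) hold for large $T$.

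Finally, scale the weights to integers, and replace a weight $w$ by $w$ distinct customers attached to the site by edges of length $\epsilon$. This adds the same $O(\epsilon)$ term to the cost of every nonempty facility set. For small $\epsilon$, the set $F_{k_0}$ must still contain all sites, and all the strict comparisons above remain valid. □

## 4 An Upper Bound of 6.75

We first prove the extension lemma. We then combine it with projection and interpolation to build the sequence.

### 4.1 Extending an Optimal Facility Set

In the following lemma, the number of added facilities depends on the *difference* between the sizes of two solutions, and not on the sizes themselves.

**Lemma 2.** *Let $\mu>0$, and let $U$ minimize $cost(U)+\mu|U|$ over all facility sets. Let $V$ be a nonempty facility set with $|V|\le|U|+t$, where $t\ge0$. Let $w$ be a positive integer with $\mu w\ge4\,cost(V)$. Then there is $E\subseteq V$ with $|E|\le2t+w$ and*

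$$cost(U\cup E)\le cost(V)\left(1+\frac{cost(U)}{\mu w}\right).$$

*Proof.* For a customer $c$, let $a_c=d(c,U)$, $b_c=d(c,V)$ and $v_c=\Gamma_V(c)$. Write $a(\cdot)$ and $b(\cdot)$ for sums over sets of customers. For $u\in U$, let $C_u=\{c:\Gamma_U(c)=u\}$. For $v\in V$, let $\pi(v)=\Gamma_U(v)$. By (1),

$$d(c,\pi(v_c))\le a_c+2b_c.\tag{9}$$

Call $u\in U$ *lonely*, *matched* or *crowded* according to whether it has zero, one, or at least two preimages under $\pi$. A matched $u$ is *light* if $b(C_u)\le\mu/4$, and *heavy* otherwise. The preimage of a light facility is also called light.

Let $\ell,p,h,r$ be the numbers of lonely, light, heavy and crowded facilities in $U$. Then $|U|=\ell+p+h+r$ and $|V|\ge p+h+2r$, so $r\le t+\ell$. The number of facilities of $V$ that are not light is therefore

$$|V|-p\le t+\ell+h+r\le2t+h+2\ell.\tag{10}$$

Closing a facility of $U$ raises the cost by at least $\mu$. If $u$ is lonely, all its customers can be rerouted by (9), so $b(C_u)\ge\mu/2$. Let $\beta$ be the sum of $b(C_u)$ over the light $u$. It follows that

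$$h+2\ell\le4\,(cost(V)-\beta)/\mu.\tag{11}$$

For a light $v\in V$ with $u=\pi(v)$, define

$$e_v=\sum_{c:\,v_c=v}(a_c-b_c)^+-\sum_{c\in C_u}(b_c-a_c)^+ .$$

In $U\cup E$, a customer $c$ pays at most $\min\{a_c,b_c\}=b_c-(b_c-a_c)^+$, plus at most $(a_c-b_c)^+$ more if $v_c\notin E$. So, provided that $E$ contains all facilities of $V$ that are not light,

$$cost(U\cup E)\le cost(V)+\sum_{v\in V-E}e_v.\tag{12}$$

We claim that, for each light $v$ and $u=\pi(v)$,

$$\mu e_v\le4\,a(C_u)\,b(C_u).\tag{13}$$

Split $C_u$ into $I=\{c\in C_u:v_c=v\}$ and $O=C_u-I$. Put $A=a(I)$, $B=b(I)$, $A'=a(O)$, $B'=b(O)$, and

$$X=\sum_{c\notin C_u:\,v_c=v}(a_c-b_c)^+,\qquad g=A-B+X .$$

Then $e_v=g-\sum_{c\in O}(b_c-a_c)^+\le g-(B'-A')^+$. We may thus assume that $g>0$.

First consider replacing $u$ by $v$, which cannot lower the cost. The customers outside $O$ gain at least $g$ in total. Each $c\in O$ can be sent either to $\pi(v_c)\ne u$ or to $v$. Hence

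$$g\le2B'\qquad\text{and}\qquad g\le|O|\,d(u,v).$$

In particular, $O\neq\emptyset$. Since $|I|\,d(u,v)\le A+B$, we obtain $g|I|\le|O|(A+B)$.

Next consider closing $u$. Let $D=d(u,U-\{u\})$. By (9), $D\le2a_c+2b_c$ for each $c\in O$, so $|O|D\le2(A'+B')$. Reroute $O$ by (9), and send $I$ to the remaining facility nearest to $u$. This shows that $\mu\le2B'+|I|D$. Multiplying by $g$, we get

$$\begin{aligned}\mu g&\le2B'g+2(A+B)(A'+B')\\&=4AB'+2(A+B+X)A'+2X(B'-A').\end{aligned}$$

Now $A+B+X=2B+g\le2b(C_u)\le\mu/2$. Therefore

$$\mu g\le4b(C_u)(A+A')+\mu(B'-A')^+,$$

which proves (13).

Let $w'=w-h-2\ell$. By (11) and the assumption on $w$, we have $w'\ge0$ and $w'\,cost(V)\ge w\beta$. Let $E$ consist of all facilities of $V$ that are not light, together with the $w'$ light ones of largest $e_v$ (or all light ones, if there are fewer). By (10), $|E|\le2t+w$.

If $E=V$ or $\beta=0$, then (12) and (13) finish the proof. Otherwise $w'>0$. By (13) and the Cauchy–Schwarz inequality,

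$$S:=\sum_{v\text{ light}}\sqrt{e_v^+}\le2\sqrt{cost(U)\,\beta/\mu}.$$

Let $\theta$ be the largest value of $\sqrt{e_v^+}$ for $v\in V-E$. Then

$$\sum_{v\in V-E}e_v\le\theta(S-w'\theta)\le\frac{S^2}{4w'}\le\frac{cost(U)\,\beta}{\mu w'}\le\frac{cost(U)\,cost(V)}{\mu w}.$$

Together with (12), this gives the lemma. □

### 4.2 Building the Incremental Sequence

Gaps between nested sets will be filled by the standard greedy argument for submodular gains [11].

**Lemma 3.** *Let $\emptyset\neq F\subseteq G$ be facility sets with $|F|\le k$ and $|G|\le l$, where $k<l$. There are sets $F=F_k\subseteq F_{k+1}\subseteq\dots\subseteq F_l=G$ with $|F_j|\le j$ and*

$$cost(F_j)\le\frac{l-j}{l-k}\,cost(F)+\frac{j-k}{l-k}\,cost(G).$$

*Proof.* Assume that $N=|G-F|>0$. Add the facilities of $G-F$ one at a time, always taking one with the largest gain. The individual gains of the remaining facilities sum to at least their joint gain. So after $i$ additions the cost exceeds $cost(G)$ by at most $(1-i/N)(cost(F)-cost(G))$. For $j>k$, let $F_j$ be the set after $i=\min\{N,j-|F|\}$ additions. Then $i/N\ge(j-|F|)/(l-|F|)\ge(j-k)/(l-k)$. □

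**The envelope.** Put $opt_k=opt_n$ for $k>n$. Let $env$ be the largest convex function on $[1,\infty)$ with $env(k)\le opt_k$ for all integers $k\ge1$. It is nonincreasing and equals $opt_n$ on $[n,\infty)$. Call an integer $k\le n$ a *corner* if $env(k)=opt_k$. Both $1$ and $n$ are corners, and $env$ is linear between consecutive corners.

Fix a corner $s$ with $opt_s>opt_n$. We measure sizes from $s$: we write $f(t)=env(s+t)$, and call $t\ge0$ a corner of $f$ if $s+t$ is a corner. Define

$$U=F_s^*,\qquad\mu=f(0)-f(1)>0,\qquad m=f(0)/\mu\ge1 .$$

By convexity, $U$ minimizes $cost(U)+\mu|U|$, so Lemma 2 applies to it.

**Plans.** A *plan of length $x$* consists of integers $0=x_0<\dots<x_j=x$, facility sets $U=W_0\subseteq\dots\subseteq W_j$, and a function $p$ on $[0,x]$ that is linear between consecutive $x_i$, such that

$$|W_i|\le s+x_i\qquad\text{and}\qquad2\,cost(W_i)\le p(x_i).$$

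For $y>0$, the plan is *$y$-safe* if

$$p(x)=4.5\,y\qquad\text{and}\qquad3.6\,y+p(\tau)\le6.75\,f(\tau)\quad\text{for all }\tau\in[0,x].$$

By (2), a $y$-safe plan can be projected onto any set of cost at most $3.6y$ without exceeding ratio $6.75$. The next lemma finds a safe plan that can be joined to the rest of the sequence. The idea is that an attempt to join can fail only if $f$ flattens sharply, and then there is room to apply Lemma 2 and try again.

**Lemma 4.** *For some $y$ with $0<y\le\frac49f(0)$ there is a $y$-safe plan, of length $x$, such that either*

(i) *$opt_n>y$, or*

(ii) *there is a corner $u>x$ of $f$ with $f(u)\le y$ and*

$$3.6\,f(u)+4.5\,y\,\frac{u-\tau}{u-x}\le6.75\,f(\tau)\qquad\text{for all }\tau\in[x,u].\tag{14}$$

*Proof.* We work in rounds, each starting with a $y$-safe plan. In the first round, $x=0$, $p(0)=2f(0)$ and $y=\frac49f(0)$. At the start of every later round we will also have a number $\sigma_0>0$ such that

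$$\sigma_0x\le\tfrac49y,\qquad\sigma_0m\le\tfrac1{10}y,\qquad f(\tau)\ge1.27\,y-\sigma_0(\tau-x)\quad\text{for }\tau\ge x.\tag{15}$$

Consider one round, and rescale distances so that $y=1$. This does not change $m$. If (i) holds, we stop. Otherwise, let $u$ be the first corner of $f$ with $f(u)\le1$. Safety gives $f(x)\ge1.2$, so $u>x$. If (14) holds, we stop. Assume from now on that it fails. We will construct a longer plan that is $\frac58$-safe and satisfies (15).

**The envelope flattens.** Inequality (14) holds at $\tau=x$ and at $\tau=u$, so it fails at some corner $t\in(x,u)$. Put

$$z=f(t),\qquad\eta=f(u),\qquad\lambda=\frac{u-t}{u-x},\qquad\sigma=\frac{z-\eta}{u-t}.$$

The failure means that $15z<8\eta+10\lambda$. Together with the choice of $u$, this gives $1<z<1.2$ and $\sigma>0$. It also gives $8(z-\eta)<10\lambda-7z$, whence

$$8\sigma(t-x)<(10\lambda-7z)\frac{1-\lambda}{\lambda}\le K(z):=\bigl(\sqrt{10}-\sqrt{7z}\bigr)^2\le1.27-z.\tag{16}$$

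The middle step is the AM–GM inequality. The last step holds because $K$ is convex, $K(1)<0.27$ and $K(1.2)<0.07$.

The last corner before $u$ is at least $t$, and $f$ exceeds $1$ there. By convexity, beyond that corner $f$ decreases at rate at most $\sigma$. Hence

$$f(\tau)\ge\min\{1,\ 1-\sigma(\tau-t)\}\qquad\text{for all }\tau\ge0.\tag{17}$$

**Extending the plan.** Let

$$\omega=\frac{32z}{45-32z},\qquad w=\lceil m\omega\rceil,\qquad x'=x+2t+w .$$

We have $\mu w\ge f(0)\,\omega\ge\frac94\cdot\frac{32}{13}z>4z$. Apply Lemma 2 with $V=F^*_{s+t}$, whose cost is $z$. It gives a set $E$ with $|E|\le2t+w$ and

$$cost(U\cup E)\le z(1+1/\omega)=45/32 .$$

Append the set $W_j\cup E$ to the plan at position $x'$, with $p(x')=45/16=4.5\cdot\frac58$. We claim that

$$8\sigma(x'-t)\le1.65,\qquad8\sigma x'\le20/9,\qquad8\sigma m\le1/2.\tag{18}$$

<u>Case 1</u>: the first round. Here $x=0$ and $f(0)=9/4$. From $z\ge f(0)-\mu t$ we get $m\le9t/(9-4z)$. As $t$ is an integer, $w\le t\lceil\rho(z)\rceil$, where $\rho(z)=9\omega/(9-4z)$. By (16),

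$$8\sigma(x'-t)=8\sigma(t+w)\le K(z)\bigl(1+\lceil\rho(z)\rceil\bigr).$$

On $[1,1.2]$ the function $K$ decreases and $\rho$ increases. Evaluating $K$ at left endpoints and $\rho$ at right endpoints gives the following upper bounds.

| range of $z$ | $K(z)$ | $\lceil\rho(z)\rceil$ | $K(z)(1+\lceil\rho(z)\rceil)$ |
|---|---|---|---|
| $[1,\,1.025]$ | 0.267 | 5 | 1.602 |
| $[1.025,\,1.06]$ | 0.234 | 6 | 1.638 |
| $[1.06,\,1.09]$ | 0.193 | 7 | 1.544 |
| $[1.09,\,1.14]$ | 0.161 | 9 | 1.610 |
| $[1.14,\,1.2]$ | 0.114 | 13 | 1.596 |

This proves the first inequality in (18). The other two follow from

$$8\sigma x'\le1.65+0.27,\qquad8\sigma m\le\frac{9(1.27-z)}{9-4z}\le0.486 .$$

<u>Case 2</u>: a later round. By (15), $t-x\ge(1.27-z)/\sigma_0$, so (16) gives $8\sigma\le\sigma_0$. In particular, $8\sigma m\le1/10$. Since $m\ge1$, we have $\sigma_0w\le\sigma_0m(\omega+1)\le(\omega+1)/10$.

Write $x'-t=(t-x)+2x+w$ and $x'=2(t-x)+3x+w$. Using (15) and (16), we obtain

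$$8\sigma(x'-t)\le(1.27-z)+\frac89+\frac{\omega+1}{10},\qquad 8\sigma x'\le2(1.27-z)+\frac43+\frac{\omega+1}{10}.$$

Both right sides are convex in $z$. At $z=1$ they are below $1.51$ and $2.22$, respectively. At $z=1.2$ they are below $1.65$ and $2.16$. This proves (18).

**Restoring the invariants.** Let $y'=5/8$. By (17) and (18), for $\tau\ge x'$ we have

$$f(\tau)\ge1-\frac{1.65}8-\sigma(\tau-x')=1.27\,y'-\sigma(\tau-x').$$

Together with the last two inequalities in (18), this is (15) with $x',y',\sigma$ in place of $x,y,\sigma_0$.

It remains to check that the new plan is $y'$-safe. On $[0,x]$ the required inequality follows from $y'<y$. On $[x,x']$, the function $3.6y'+p(\tau)$ is linear, with endpoint values $6.75$ and $6.75\cdot0.75$. The right side of (17) is concave, equals $1$ at $x$, and exceeds $0.79$ at $x'$. So the inequality holds on this interval too.

The integer $x$ increases in every round in which we do not stop, and every such round starts with $x<u\le n-s$. Hence the process ends. □

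**Theorem 5.** *Every metric instance has an incremental sequence that is $6.75$-competitive.*

*Proof.* We prove the following statement for each corner $s$, by downward induction: there are sets $F_s\subseteq\dots\subseteq F_n$ with $|F_k|\le k$ such that

$$cost(F_s)\le3.6\,opt_s\qquad\text{and}\qquad cost(F_k)\le6.75\,env(k)\quad\text{for }s\le k\le n.$$

Since $env(k)\le opt_k$, the case $s=1$ gives the theorem.

If $opt_s=opt_n$, take $F_k=F_s^*$ for all $k\ge s$. Otherwise, take the plan from Lemma 4.

Suppose first that (i) holds. Let $F_{s+x_i}=W_i$, fill the gaps by Lemma 3, and keep the last set for all larger indices. Discard any indices above $n$. We have $cost(F_s)=opt_s$. For $\tau\le x$, the cost of $F_{s+\tau}$ is at most $p(\tau)\le6.75f(\tau)$. For $\tau>x$, it is at most $4.5y<4.5\,opt_n\le4.5f(\tau)$.

Suppose now that (ii) holds. Apply the inductive hypothesis to the corner $s+u$. It gives sets $F_{s+u}\subseteq\dots\subseteq F_n$, where $H=F_{s+u}$ satisfies

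$$cost(H)\le3.6f(u)\le3.6y .$$

Define $F_{s+x_i}=\Gamma_H(W_i)$. These sets are nested subsets of $H$ and have the required sizes. Fill all gaps by Lemma 3, including the one between $F_{s+x}$ and $H$.

For integers $\tau\in[0,x]$, inequality (2) and safety give

$$cost(F_{s+\tau})\le cost(H)+p(\tau)\le6.75f(\tau).$$

For integers $\tau\in[x,u]$, Lemma 3 and (14) give

$$cost(F_{s+\tau})\le cost(H)+4.5\,y\,\frac{u-\tau}{u-x}\le6.75f(\tau).$$

Finally, since $y\le\frac49f(0)$,

$$cost(F_s)\le3.6y+2f(0)\le3.6f(0)=3.6\,opt_s .$$

This completes the induction. □

## 5 Final Comments

The best ratio that a single incremental sequence can guarantee in general metrics lies between $2.1$ and $6.75$. Its exact value remains open. The constants in both proofs were chosen so that they can be checked by hand, and we do not claim that they are the limits of these methods.

The proof of Theorem 5 bounds the costs by $6.75$ times the convex envelope of the optimal costs, which is slightly stronger than the theorem states. On the other hand, it starts from exact optima at the corners of this envelope. It would be interesting to know what ratio the same approach gives in polynomial time.
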